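\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RZW}{\mathcal{R}_{\mathrm{ZW}}}
\newcommand{\RWB}{\mathcal{R}_{\mathrm{WB}}}
\newcommand{\CCR}{\mathcal{C}_{\mathrm{CR}}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A Larger Inner Bound for Multiple Access Wiretap Channels with Entangled Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semantically secure communication over a two-user discrete memoryless multiple-access wiretap channel whose transmitters share unlimited entanglement. We prove a single-letter inner bound whose auxiliary variables are measurement outcomes rather than measurement settings. It contains the inner bound of ZivariFard and Wang, and also the larger region obtained by combining their measurements with the common-randomness code of Wiese and Boche. For every channel, the new bound is within a factor of three of the secrecy capacity region. Neither earlier region has such a guarantee with any constant. When the legitimate receiver observes both inputs without noise, we prove two matching converses. The bound is the capacity region if the eavesdropper's output and either input determine the other input, and it gives the sum capacity if the eavesdropper's channel is symmetric in the two users. As in earlier work, the dimension of the shared state in these formulas is not bounded. For a family of channels with $3^k$-ary inputs, we show that the secrecy sum capacity is $2k\log_2(3/2)$. Both earlier regions, and all codes with classical common randomness, miss it by a number of bits linear in $k$.
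\end{abstract}

\section{Introduction}
Transmitters that cannot talk to each other can still coordinate their signals through a resource shared in advance. On a multiple-access channel (MAC) with an eavesdropper, such coordination affects both what the receiver can decode and what the eavesdropper can learn. The secrecy model goes back to Wyner \cite{Wyner} and to Csisz\'ar and K\"orner \cite{CK}. Achievable regions for the multiple-access wiretap channel (MAC-WTC) were found by Tekin and Yener \cite{TY} under weak secrecy, by Yassaee and Aref \cite{YA} under strong secrecy, and by Frey et al.\ \cite{Frey} under semantic security. Wiese and Boche \cite{WB} gave the encoders common randomness (CR) and used it as a joint dummy message.

Entanglement is a stronger resource than CR. Leditzky et al.\ \cite{Leditzky} showed that it can increase the sum capacity of a classical MAC, and Pereg et al.\ \cite{PDB} proved general inner and outer bounds for that setting. Yao and Jafar bounded the gain from non-signaling assistance by the number of users \cite{YJ1} and found the capacity region when the receiver shares that assistance \cite{YJ2}. These works have no secrecy constraint. ZivariFard and Wang \cite{ZW} introduced the MAC-WTC with entangled transmitters. Their main result, \cite[Theorem~1]{ZW}, is a single-letter inner bound under semantic security. They also gave a regularized capacity formula, an outer bound, and the capacity region of a channel built from the magic square game.

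In the inner bounds of \cite{PDB,ZW}, a codeword selects a sequence of measurement settings, and the randomness of the outcomes is treated as noise. In this paper the codewords are formed by the outcomes. We compare the resulting region with that of \cite{ZW} and with a stronger benchmark, in which the measurements of \cite{ZW} are inserted into the code of \cite{WB}. Our results, for two users and finite alphabets, are as follows.
\begin{itemize}
\item The new region is achievable under semantic security and contains both earlier regions (Theorem~\ref{thm:main}).
\item It contains one third of the secrecy capacity region of every channel (Theorem~\ref{thm:third}). Neither earlier region always contains a fixed positive fraction of it (Theorem~\ref{thm:binary}).
\item For a noiseless main channel, it is the capacity region when the eavesdropper's output and either input determine the other input. It gives the sum capacity when the main channel is noiseless and the eavesdropper's channel is symmetric in the users (Theorem~\ref{thm:capacity}).
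\item On an explicit family of channels it attains the sum capacity, and exceeds both earlier regions and the CR-assisted capacity by an unbounded number of bits (Theorem~\ref{thm:trine}).
\end{itemize}
As in \cite{PDB,ZW}, ``single-letter'' means that the formula refers to one channel use. We do not bound the dimension of the shared state or the auxiliary alphabets.

Our scheme builds on several known ideas. A hash of one transmitter's outcomes is almost independent of the other transmitter's quantum system. By Uhlmann's theorem, the first transmitter can then choose the hash value while hardly changing the joint statistics. We call this \emph{steering}. It is a form of Winter's measurement compression \cite{Winter}, which Atif et al.\ \cite{AHP} extended to distributed measurements. Uhlmann encoders were used for a single sender by Anshu et al.\ \cite{AHW} in a quantum wiretap version of Gel'fand--Pinsker coding \cite{GP,GCPstate}; see also Cai and Winter \cite{CW}. Turning hash values into messages is the method of Yassaee et al.\ \cite{OSRB}. We also use the joint dummy message of \cite{WB}, and the familiar device of spending a key from one block as a one-time pad in another \cite{CEG,SS}. The contribution here is to let both transmitters steer the same entangled state, to determine the secrecy rates that result, and to prove the converses and separations above.

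Section~\ref{sec:problem} gives the model and the two earlier regions. Section~\ref{sec:results} contains the main results and the examples. Section~\ref{sec:steering} states the steering lemmas, and Section~\ref{sec:conclusion} concludes. The examples are analyzed where they appear, and the other proofs are in the appendices.

\textit{Notation:} Logarithms are to base 2 unless stated otherwise. We write $[N]=\{1,\dots,N\}$ and $t^+=\max\{t,0\}$, and $h_{\rm b}$ is the binary entropy function. We abbreviate $X=(X_1,X_2)$ and $U=(U_0,U_1,U_2)$, and $V_T=(V_i)_{i\in T}$ for $T\subseteq\{1,2\}$. Entropies involving quantum systems are von Neumann entropies, $D$ is relative entropy, and $\|\cdot\|_1$ is the trace norm. Alphabets and Hilbert space dimensions are finite. PMF stands for probability mass function and POVM for positive operator-valued measure. For a rate region $\mathcal A$, $\Sigma(\mathcal A)$ is the supremum of $R_1+R_2$ over $\mathcal A$. All rates are nonnegative.

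\section{Problem Statement}\label{sec:problem}
A MAC-WTC is a memoryless channel $W(y,z|x_1,x_2)$. The legitimate receiver observes $Y$ and the eavesdropper observes $Z$. We use the model of \cite{ZW}, with local randomness absorbed into the measurements.

\begin{definition}[Code]
A code of length $n$ consists of message sets $\mathcal M_1$ and $\mathcal M_2$, a state $\Psi$ of systems $E_1E_2$, a POVM $\{L_i(x_i^n|m_i)\}_{x_i^n}$ on $E_i$ for each $m_i\in\mathcal M_i$, and a decoder that maps $y^n$ to a message pair. Transmitter $i$ performs the POVM indexed by its message and sends the outcome.
\end{definition}

\begin{definition}[Secrecy capacity region]
A pair $(R_1,R_2)$ is achievable if there are codes with $|\mathcal M_i|=\lfloor2^{nR_i}\rfloor$ for which the error probability under independent uniform messages tends to zero and
\[
\max_{P_{M_1M_2}}I(M_1M_2;Z^n)\to0 .
\]
The closure of the set of achievable pairs is $\cC$. The region $\CCR$ is defined in the same way when the transmitters share only classical randomness, unknown to the receiver and the eavesdropper.
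\end{definition}

Entangled transmitters can generate any CR, by measuring a state $\sum_s\sqrt{p(s)}\ket s\ket s$.

A \emph{prefix distribution} is a PMF of the form
\begin{equation}\label{eq:prefix}
p(u_0)p(u_1|u_0)p(u_2|u_0)\Tr\big[(L_1(x_1|u_0,u_1)\otimes L_2(x_2|u_0,u_2))\Psi\big]\,W(y,z|x_1,x_2),
\end{equation}
where $L_i(\cdot|u_0,u_i)$ is a POVM on $E_i$. Letting $\Psi$ depend on $u_0$ gives the same set of PMFs, because the transmitters can hold the tensor product of all these states. Every prefix distribution satisfies the no-signaling relations
\begin{equation}\label{eq:ns}
I(U_1X_1;U_2|U_0)=I(U_1;U_2X_2|U_0)=0 .
\end{equation}

Let $\RZW$ be the region of \cite[Theorem~1]{ZW}, written with non-strict inequalities. It is the closure of the union of $\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3$ over prefix distributions. The set $\mathcal B_1$ is given by
\begin{align*}
R_1&\le I(U_1;Y|U_0U_2)-I(U_1;Z|U_0),\\
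R_2&\le I(U_2;Y|U_0U_1)-I(U_2;Z|U_0),\\
R_1+R_2&\le I(U_1U_2;Y|U_0)-I(U_1U_2;Z|U_0).
\end{align*}
The set $\mathcal B_2$ is given by $R_2=0$ and $R_1\le I(U_1;Y|U_0U_2)-I(U_1;Z|U_0U_2)$, and $\mathcal B_3$ is its mirror image. The bound in $\mathcal B_2$ becomes the sum bound in $\mathcal B_1$ if we merge $U_2$ into $U_0$ and replace $U_2$ by a constant. Hence
\begin{equation}\label{eq:zwsum}
\Sigma(\RZW)\le\sup\big[I(U_1U_2;Y|U_0)-I(U_1U_2;Z|U_0)\big],
\end{equation}
where the supremum is over prefix distributions.

For the stronger benchmark, take a prefix distribution and a function $Q$ of $U_0$, and consider
\begin{equation}\label{eq:wb}
\begin{aligned}
R_1&\le I(U_1;Y|U_0U_2),\\
R_2&\le I(U_2;Y|U_0U_1),\\
R_1+R_2&\le I(U_1U_2;Y|U_0),\\
R_0+R_1+R_2&\le I(U;Y|Q)-I(U;Z|Q).
\end{aligned}
\end{equation}
Here $R_0$ is the rate of a message known to both transmitters. Let $\RWB$ be the closure of the set of pairs that satisfy \eqref{eq:wb} with $R_0=0$ for some prefix distribution and some $Q$. For classical prefixes this is the largest region in \cite[Theorem~3.1]{WB}, with $Q$ accounting for time sharing. Its extension to \eqref{eq:prefix} is routine, and we treat it as prior work.

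\section{Main Results}\label{sec:results}
\subsection{An Inner Bound Based on Measurement Outcomes}

\begin{definition}[Strategy]
A strategy $\sigma$ consists of a random variable $V_0$, a function $Q$ of $V_0$ and, for each $v_0$, a pure state $\psi_{v_0}$ of $E_1E_2$ and POVMs $\{L_i(v_i,x_i|v_0)\}_{v_i,x_i}$ on $E_i$, $i=1,2$. Its PMF is
\[
p(v_0)\Tr\big[(L_1(v_1,x_1|v_0)\otimes L_2(v_2,x_2|v_0))\psi_{v_0}\big]\,W(y,z|x_1,x_2).
\]
\end{definition}

For a strategy, put
\[
h_1=H(V_1|V_0E_2),\qquad h_2=H(V_2|V_0E_1).
\]
The entropy $h_1$ is evaluated when only Transmitter~1 has measured, that is, on the state
\[
\sum_{v_0,v_1,x_1}p(v_0)\proj{v_0,v_1}\otimes\Tr_{E_1}\big[(L_1(v_1,x_1|v_0)\otimes\mathbb I)\psi_{v_0}\big],
\]
and $h_2$ is defined symmetrically. Both are nonnegative. Let $\cP(\sigma)$ be the possibly empty set of pairs with
\begin{equation}\label{eq:pentagon}
\begin{aligned}
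R_1&\le a_1:=h_1-H(V_1|V_0V_2Y),\\
R_2&\le a_2:=h_2-H(V_2|V_0V_1Y),\\
R_1+R_2&\le a_{12}:=h_1+h_2-H(V_1V_2|V_0Y),
\end{aligned}
\end{equation}
and let
\begin{equation}\label{eq:K}
K(\sigma)=\min_{T\subseteq\{1,2\}}\Big\{H(V_0V_T|QZ)+\sum_{i\notin T}h_i\Big\}-H(V_0V_1V_2|QY).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\cR$ be the closure of the set of pairs $R=(R_1,R_2)$ such that
\begin{equation}\label{eq:region}
R=\lambda r+(1-\lambda)r',\qquad r\in\cP(\sigma),\quad r'\in\cP(\sigma'),\qquad R_1+R_2\le\lambda K(\sigma),
\end{equation}
for some strategies $\sigma,\sigma'$ and some $\lambda\in[0,1]$. For every MAC-WTC,
\[
\RZW\subseteq\RWB\subseteq\cR\subseteq\cC .
\]
In particular, $\cC$ contains every pair in $\cP(\sigma)$ with $R_1+R_2\le K(\sigma)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The number $h_i$ is the rate at which Transmitter~$i$ can control its outcomes. The set $\cP(\sigma)$ describes the rates that can be decoded, and $K(\sigma)$ is the total rate that can be kept secret. The second strategy $\sigma'$ offers no secrecy of its own. It carries message bits encrypted with a key that is delivered under $\sigma$.

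\begin{remark}[Settings as a special case]
A prefix distribution corresponds to a strategy in which $\sum_{x_i}L_i(v_i,x_i|v_0)$ is a multiple of the identity. Theorem~\ref{thm:main} removes this restriction at the price of a Holevo information. Indeed,
\[
a_1=I(V_1;V_2Y|V_0)-I(V_1;E_2|V_0),
\]
which has the Gel'fand--Pinsker form, with the other transmitter's system acting as the channel state.
\end{remark}

\subsection{Converse Results}
Let $C_1=\max_{x_2}\max_{p(x_1)}I(X_1;Y|X_2=x_2)$, and define $C_2$ symmetrically. Let
\[
C_{\rm s}=\max_{p(v,x_1,x_2)}\big[I(V;Y)-I(V;Z)\big]
\]
be the secrecy capacity of a single sender who controls both inputs \cite{CK}.

\begin{theorem}\label{thm:third}
Let $\cO$ be the set of pairs with $R_1\le C_1$, $R_2\le C_2$ and $R_1+R_2\le C_{\rm s}$. For every MAC-WTC,
\[
\tfrac13\cO\subseteq\cR\subseteq\cC\subseteq\cO .
\]
In particular, user $i$ can achieve a positive secret rate if and only if $C_i>0$ and $C_{\rm s}>0$.
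\end{theorem}

The proof, in Appendix~\ref{app:third}, uses only the classical part of Theorem~\ref{thm:main}, namely the key and the one-time pad. The next result uses steering.

We call the main channel \emph{noiseless} if $Y=(X_1,X_2)$. We call the eavesdropper's channel \emph{invertible} if two distinct input pairs that can produce the same output $z$ always differ in both coordinates. An example is $Z=X_1+X_2$, where the input alphabets are arbitrary finite subsets of an abelian group. We call it \emph{symmetric} if the two input alphabets coincide and $W(z|x_1,x_2)=W(\pi(z)|x_2,x_1)$ for some permutation $\pi$ of the output alphabet.

\begin{theorem}\label{thm:capacity}
Suppose that the main channel is noiseless. Let $\cN$ be the closure of the set of pairs satisfying
\begin{equation}\label{eq:N}
R_1\le H(X_1|E_2),\qquad R_2\le H(X_2|E_1),\qquad R_1+R_2\le H(X_1X_2|Z)
\end{equation}
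for some pure state of $E_1E_2$ and some POVMs $\{L_1(x_1)\}$ on $E_1$ and $\{L_2(x_2)\}$ on $E_2$. Then $\cC\subseteq\cN$, and the following hold.
\begin{enumerate}
\item If the eavesdropper's channel is invertible, then $\cC=\cR=\cN$.
\item If the eavesdropper's channel is symmetric, then
\[
\Sigma(\cC)=\Sigma(\cR)=\sup\min\big\{H(X_1|E_2)+H(X_2|E_1),\ H(X_1X_2|Z)\big\},
\]
where the supremum is over the same states and POVMs.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:capacity}. These formulas have no auxiliary random variables and only one measurement per transmitter.

\subsection{Examples}
\subsubsection{The trine channels}
For $k\ge1$, let both input alphabets be $\{0,1,2\}^k$. Let $G$ be the set of the $6^k$ input pairs whose two strings differ in every position. Put
\[
\epsilon=\frac{2\log(3/2)}{\log6}\approx0.453,\qquad S_k=\epsilon k\log6=2k\log\tfrac32\approx1.17\,k .
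\]
The channel $W_k$ has $Y=X$. If $X\in G$, then $Z$ is an erasure symbol with probability $\epsilon$ and equals $X$ otherwise. If $X\notin G$, then $Z=X$.

\begin{theorem}\label{thm:trine}
There is an absolute constant $\tau>0$ such that, for every $k\ge1$, the channel $W_k$ satisfies
\begin{enumerate}
\item $\Sigma(\cC)=\Sigma(\cR)=S_k$;
\item $\Sigma(\RWB)\le(1-\tau)S_k$ and $\Sigma(\CCR)\le(1-\tau)S_k$;
\item $\Sigma(\RZW)\le2\epsilon\log(2^k+1)$, which is less than $0.78\,S_k$ for large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Every input distribution has $H(X|Z)\le\epsilon\log|G|=S_k$, with equality for the uniform distribution on $G$. Let the transmitters share $k$ singlets $(\ket{01}-\ket{10})/\sqrt2$ and measure each qubit with the trine POVM
\[
\big\{\tfrac23\proj{\phi_j}\big\}_{j=0,1,2},\qquad \ket{\phi_j}=\cos\tfrac{2\pi j}3\ket0+\sin\tfrac{2\pi j}3\ket1 .
\]
On one singlet, the outcome pair $(j,l)$ has probability $\frac29\sin^2(2\pi(j-l)/3)$. This is $0$ for $j=l$ and $1/6$ otherwise, so $X$ is uniform on $G$. The system $E_2$ is maximally mixed, and it is pure given $X_1$. Thus $H(X_1|E_2)=k\log3-k=S_k/2$, and likewise for $H(X_2|E_1)$. Part 2 of Theorem~\ref{thm:capacity} gives the claim.

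2) We first show that there is a finite $\mu$ such that all random variables $A,B$ with values in $\{0,1,2\}$ satisfy
\begin{equation}\label{eq:compact}
H(AB)\le1.1+\mu\big(I(A;B)+\Pr[A=B]\big).
\end{equation}
If the bracket vanishes, then $A$ and $B$ are independent with disjoint supports, and $H(AB)\le1$. The bracket therefore has a positive minimum on the compact set of PMFs with $H(AB)\ge1.1$. Take $\mu$ to be $\log9$ divided by this minimum.

Fix a prefix distribution. Let $J$ be the indicator of $X\in G$, and let $\eta=\Pr[J=0]$. Write $X_1=A^k$ and $X_2=B^k$. Apply \eqref{eq:compact} to $(A_j,B_j)$ given $(U_0,A^{j-1},B^{j-1})$, and sum over $j$. We have $\Pr[A_j=B_j]\le\eta$ and
\[
\sum_jI(A_j;B_j|U_0A^{j-1}B^{j-1})\le\sum_jI(A_j;B^k|U_0A^{j-1})=I(X_1;X_2|U_0).
\]
By \eqref{eq:ns},
\[
I(X_1;X_2|U_0)\le I(U_1X_1;U_2X_2|U_0)=I(X_1;X_2|U)\le H(X|U).
\]
Consequently,
\begin{equation}\label{eq:tensor}
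H(X|U_0)\le1.1k+\mu\big(H(X|U)+k\eta\big).
\end{equation}

Choose $\tau\in(0,1/2)$ so small that
\[
1.1+\mu\big(h_{\rm b}(\tau)+\tau\log9+\tau\big)\le(1-\tau)\,2\log\tfrac32 .
\]
We claim that every prefix distribution satisfies
\begin{equation}\label{eq:claim}
\min\{H(X|U_0),\,I(U;X|Z)\}\le(1-\tau)S_k .
\end{equation}
Suppose that $I(U;X|Z)>(1-\tau)S_k$. The law of $(U,X)$ given an erasure is its law given $J=1$, so
\[
I(U;X|Z)\le\epsilon(1-\eta)\big(k\log6-H(X|U,J=1)\big).
\]
It follows that $\eta k\log6+(1-\eta)H(X|U,J=1)<\tau k\log6$. Hence $\eta<\tau$ and
\[
H(X|U)\le h_{\rm b}(\eta)+(1-\eta)H(X|U,J=1)+\eta k\log9\le h_{\rm b}(\tau)+\tau k\log9 .
\]
Now \eqref{eq:tensor} gives $H(X|U_0)\le(1-\tau)S_k$, which proves \eqref{eq:claim}.

The third bound in \eqref{eq:wb} is at most $H(X|U_0)$. The fourth equals $I(U;X|QZ)$, which is at most $I(U;X|Z)$ because $Q$ is a function of $U$. This proves the bound on $\Sigma(\RWB)$.

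For a CR-assisted code with uniform messages $M=(M_1,M_2)$, let $S$ be the pair of deterministic encoding maps selected by all the randomness. Fano's inequality and secrecy give
\begin{align}
n(R_1+R_2)&\le I(M;X^n|S)+o(n)\le\sum_tH(X(t)|S)+o(n),\notag\\
n(R_1+R_2)&\le H(M|Z^n)+o(n)\le H(X^n|Z^n)+o(n)\le\sum_tH(X(t)|Z(t))+o(n),\label{eq:equiv}
\end{align}
where $t$ indexes channel uses. Let $\mathsf t$ be an independent uniform time index, and put $U_0=(S,\mathsf t)$ and $U_i=X_i=X_i(\mathsf t)$. This is a prefix distribution with $I(U;X|Z)=H(X|Z)$. So \eqref{eq:claim} also bounds $\Sigma(\CCR)$.

3) Let $\bar X$ equal $X$ if $J=1$, and a fixed extra symbol otherwise. The expression in \eqref{eq:zwsum} equals
\[
I(U_1U_2;X|U_0Z)=\epsilon I(U_1U_2;\bar X|U_0J)\le\epsilon I(U_1U_2;\bar X|U_0).
\]
Since $U_1$ and $U_2$ are independent given $U_0$,
\[
I(U_1U_2;\bar X|U_0)\le I(U_1;\bar X|U_0U_2)+I(U_2;\bar X|U_0U_1).
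\]
By \eqref{eq:ns}, the first term is at most $I(U_1;\bar X|U_0U_2X_2)\le H(\bar X|X_2)\le\log(2^k+1)$. The same holds for the second. Finally, $2/\log6<0.78$.
\end{proof}

\begin{remark}[Source of the gain]
When $Y=X$, the last bound in \eqref{eq:wb} is nonnegative for every prefix distribution. Time sharing through $Q$ then shows that \eqref{eq:region}, restricted to strategies that come from prefix distributions, gives nothing outside $\RWB$. The gap between parts 1 and 2 is therefore due to steering. It is already present for ternary inputs. We have not optimized $\tau$.
\end{remark}

\subsubsection{A binary channel}
Let $X_1,X_2\in\{0,1\}$ and $0<\theta\le1/2$. The eavesdropper observes the integer $Z=X_1-X_2$. The receiver observes $Y\in\{-1,1\}$ with $\E[Y|X]=\theta(X_1+X_2-1)$.

\begin{theorem}\label{thm:binary}
For this channel, with rates in nats,
\[
\Sigma(\RZW)=0,\qquad\Sigma(\RWB)\le\tfrac83\theta^4,\qquad\Sigma(\cR)\ge\tfrac1{12}\theta^2 .
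\]
Hence there is no $c>0$ for which $c\,\cC\subseteq\RWB$ holds for all channels.
\end{theorem}

\begin{proof}
For PMFs $P,P'$ on $\{-1,0,1\}$ with means $m,m'$, Pinsker's inequality gives $D(P\|P')\ge(m-m')^2/2$. If both are supported on $\{-1,1\}$, the $\chi^2$ bound gives $D(P\|P')\le(m-m')^2/(1-m'^2)$.

Fix a prefix distribution and put $\alpha_i=\E[X_i|U]$. By \eqref{eq:ns}, $\alpha_i$ is a function of $(U_0,U_i)$, so $\alpha_1$ and $\alpha_2$ are independent given $U_0$. Therefore
\[
v:=\E\Var(\alpha_1+\alpha_2|U_0)=\E\Var(\alpha_1-\alpha_2|U_0).
\]
The two divergence bounds yield
\[
I(U_1U_2;Y|U_0)\le\tfrac43\theta^2v\le v/3,\qquad I(U_1U_2;Z|U_0)\ge v/2 .
\]
By \eqref{eq:zwsum}, $\Sigma(\RZW)=0$.

Comparison with the uniform output PMF gives $I(U;Y|Q)\le\theta^2$. Also $I(U;Z|Q)\ge I(U_1U_2;Z|U_0)\ge v/2$. The last inequality of \eqref{eq:wb} thus forces $v\le2\theta^2$, and the third gives $R_1+R_2\le\frac83\theta^4$.

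A uniform $X_1$ with $X_2=1$ shows that $C_1\ge\theta^2/8$, and likewise $C_2\ge\theta^2/8$. A uniform $V=X_1=X_2$ shows that $C_{\rm s}\ge\theta^2/2$. So $(\theta^2/8,\theta^2/8)\in\cO$, and Theorem~\ref{thm:third} gives the last bound. The final assertion follows by letting $\theta\to0$.
\end{proof}

\section{Steering and the Statistics of Hashed Outcomes}\label{sec:steering}
This section states the three lemmas behind Theorem~\ref{thm:main}. They are proved in Appendix~\ref{app:lemmas}. The first says that an outcome which is nearly uniform and nearly independent of the remote system can be turned into a setting.

\begin{lemma}[Steering]\label{lem:steer}
Let $\psi$ be a pure state of $E_1E_2$. Write $\Gamma(A)=\Tr_{E_1}[(A\otimes\mathbb I)\psi]$ and $\rho=\Gamma(\mathbb I)$. Let $\{A(u,x)\}$ be a POVM on $E_1$ with $u\in[N]$, and put
\[
\omega_u=\sum_x\Gamma(A(u,x)),\qquad\xi=\sum_u\|\omega_u-\rho/N\|_1 .
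\]
Then there are POVMs $\{\tilde A(x|u)\}_x$ on $E_1$, one for each $u$, such that
\[
\sum_{u,x}\big\|\Gamma(A(u,x))-\tfrac1N\Gamma(\tilde A(x|u))\big\|_1\le\xi+2\sqrt{2\xi}.
\]
\end{lemma}

The second is an entropy form of the usual random binning estimate; compare \cite{OSRB}.

\begin{lemma}[Separate hashing]\label{lem:hash}
Let $(A_1^n,A_2^n,B^n)$ consist of i.i.d.\ copies of $(A_1,A_2,B)$. Let $b_1,b_2\ge0$ and $N_i=\lceil2^{nb_i}\rceil$. Let $F_i$ be a uniformly random function from the alphabet of $A_i^n$ to $[N_i]$, with $F_1$, $F_2$ and the source mutually independent. Then
\[
\liminf_{n\to\infty}\frac1nH\big(F_1(A_1^n),F_2(A_2^n)\,\big|\,B^nF_1F_2\big)\ge\min_{T\subseteq\{1,2\}}\Big\{H(A_T|B)+\sum_{i\notin T}b_i\Big\}.
\]
\end{lemma}

Together they convert a strategy for one channel use into a prefix distribution for many uses.

\begin{lemma}[From outcomes to settings]\label{lem:lift}
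Let $\sigma$ be a strategy and $\delta>0$. For all large $n$, there are a prefix distribution for $W^{\otimes n}$ and a function $Q'$ of its variable $U_0$ such that
\begin{align*}
\tfrac1nI(U_1;Y^n|U_0U_2)&\ge\min\{a_1,a_{12}\}-3\delta,\\
\tfrac1nI(U_2;Y^n|U_0U_1)&\ge\min\{a_2,a_{12}\}-3\delta,\\
\tfrac1nI(U_1U_2;Y^n|U_0)&\ge a_{12}-3\delta,\\
\tfrac1n\big[I(U;Y^n|Q')-I(U;Z^n|Q')\big]&\ge K(\sigma)-3\delta .
\end{align*}
\end{lemma}

\section{Conclusion}\label{sec:conclusion}
Allowing entangled transmitters to encode in their measurement outcomes, and to pad part of their messages with a common key, enlarges the known single-letter secrecy regions. The resulting bound is within a factor of three of capacity for every two-user MAC-WTC. For a noiseless main channel, it gives the capacity region against an invertible eavesdropper's channel and the sum capacity against a symmetric one. We have not determined whether the factor three can be lowered, or whether the bound is tight for a noiseless main channel with an arbitrary eavesdropper.

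\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Comparison with the Earlier Regions}
With $Q=U_0$ and $R_0=0$, every pair in $\mathcal B_1$ satisfies \eqref{eq:wb}. The same holds for $\mathcal B_2$ after merging $U_2$ into $U_0$, and symmetrically for $\mathcal B_3$. Thus $\RZW\subseteq\RWB$.

Given a prefix distribution and $Q$, purify $\Psi$ and add the purifying system to $E_1$. Take $V_0=U_0$ and
\[
L_i(v_i,x_i|v_0)=p_{U_i|U_0}(v_i|v_0)\,L_i(x_i|v_0,v_i).
\]
This strategy reproduces \eqref{eq:prefix} with $V_i=U_i$. Given $V_0$, the outcome $V_i$ is independent of the remote system, so $h_i=H(U_i|U_0)$. Then \eqref{eq:pentagon} becomes the first three inequalities of \eqref{eq:wb}. By subadditivity the minimum in \eqref{eq:K} is attained at $T=\{1,2\}$, so $K(\sigma)=I(U;Y|Q)-I(U;Z|Q)$. Taking $\lambda=1$ and $\sigma'=\sigma$ gives $\RWB\subseteq\cR$.

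\subsection{The Outer Code}
Consider codes with a third message $M_0$ that is known to both transmitters. Call $(R_0,R_1,R_2)$ \emph{admissible} if the following holds for every $\delta>0$ and all message set sizes $|\mathcal M_i|\le2^{n(R_i-\delta)^+}$. There are codes whose average error probability for the message triple tends to zero, and PMFs $q_n$, such that
\begin{equation}\label{eq:maxdiv}
\max_{m_0,m_1,m_2}D(P_{Z^n|m_0,m_1,m_2}\|q_n)\to0 .
\end{equation}
The admissible set is closed and contains the origin. If $\ell R$ is admissible for $W^{\otimes\ell}$, then $R$ is admissible for $W$, since leftover channel uses can carry fixed letters. Condition \eqref{eq:maxdiv} implies semantic security, because $I(M;Z^n)\le\max_mD(P_{Z^n|m}\|q_n)$ for every message distribution.

We will use a simple \emph{trimming} observation. Suppose that a triple satisfies \eqref{eq:wb} with every right side increased by $\gamma$. Then the triple with entries $(R_i-\gamma)^+$ is either zero or satisfies \eqref{eq:wb}.

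The next lemma is the code of \cite{WB} with a quantum prefix. We include the proof because we need \eqref{eq:maxdiv}. It uses the strong soft-covering lemma \cite[Lemma~1]{GCP}, which reads as follows. Draw $2^{nR}$ codewords independently from $p_U^{\otimes n}$, where $R>I(U;Z)$, and send a uniformly chosen one through the memoryless channel $p_{Z|U}$. There are $\gamma_1,\gamma_2>0$ such that, for large $n$, the divergence of the output law from $p_Z^{\otimes n}$ exceeds $e^{-n\gamma_1}$ with probability at most $\exp(-e^{n\gamma_2})$.

\begin{lemma}\label{lem:outer}
Every triple that satisfies \eqref{eq:wb}, for some prefix distribution and some function $Q$ of $U_0$, is admissible.
\end{lemma}

\begin{proof}
First let $Q$ be constant, and fix $\delta>0$. If all $R_i\le\delta$, there is only one message triple and nothing to prove. Otherwise
\[
\sum_{i=0}^2(R_i-\delta)^+\le I(U;Y)-I(U;Z)-\delta .
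\]

\emph{Codebook and encoding.} Let $s$ be a dummy index of rate $I(U;Z)+\delta/2$. Draw the words $u_0^n(m_0,s)$ independently from $p_{U_0}^{\otimes n}$. Given these, draw the words $u_i^n(m_0,s,m_i)$ independently from $p_{U_i|U_0}^{\otimes n}(\cdot|u_0^n(m_0,s))$. The transmitters generate a common uniform $s$. At each time they apply the POVMs selected by their codeword letters to a fresh copy of $\Psi$. The channel from $U$ to $(Y,Z)$ is then memoryless.

\emph{Reliability.} The receiver looks for a unique $(m_0,s,m_1,m_2)$ whose three words are jointly typical with $Y^n$. The true tuple passes with probability tending to one. There are $O(2^{n(I(U;Y)-\delta/2)})$ tuples with a wrong $(m_0,s)$, and their words are independent of $Y^n$. Now consider tuples with the correct $(m_0,s)$ and with $m_i$ wrong exactly for $i\in T\ne\emptyset$. These exist only if $R_i>\delta$ for all $i\in T$. Their number is then at most $2^{n(I(U_T;Y|U_0U_{T^c})-\delta)}$, where $T^c=\{1,2\}\setminus T$. By the packing lemma \cite{EGK}, the expected error probability tends to zero for a small enough typicality parameter.

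\emph{Security.} For fixed $(m_0,m_1,m_2)$, the word triples indexed by $s$ are independent with law $p_U^{\otimes n}$. The strong soft-covering lemma and a union bound over the exponentially many message triples show that, with probability tending to one, all the divergences in \eqref{eq:maxdiv} are at most $e^{-n\gamma_1}$ for $q_n=p_Z^{\otimes n}$. Some sequence of codebooks is therefore both reliable and secure.

For general $Q$, choose sequences of length $\ell$ in the support of $Q$ whose types tend to $p_Q$. The product of the conditional PMFs $p(\cdot|Q=q)$ along such a sequence is a prefix distribution for $W^{\otimes\ell}$. With a constant time-sharing variable, its four bounds in \eqref{eq:wb} are $\ell$ times the original ones, up to $o(\ell)$. The first case, trimming and closedness complete the proof.
\end{proof}

Combining Lemmas~\ref{lem:lift} and~\ref{lem:outer}, trimming, and letting $\delta\to0$, we obtain two facts.
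\begin{itemize}
\item[(a)] If $r\in\cP(\sigma)$, $r_0\ge0$ and $r_0+r_1+r_2\le K(\sigma)$, then $(r_0,r_1,r_2)$ is admissible.
\item[(b)] If $r'\in\cP(\sigma')$, then $(0,r_1',r_2')$ is admissible for the channel with $Z$ replaced by a constant.
\end{itemize}
For (b), use only the first three bounds of Lemma~\ref{lem:lift} and take $Q$ constant in Lemma~\ref{lem:outer}. The fourth inequality of \eqref{eq:wb} then follows from the third.

\subsection{The One-Time Pad}
Let $R$ satisfy \eqref{eq:region}. If $\lambda=0$, then $R=0$. If $\lambda=1$, apply (a) with $r_0=0$. Otherwise put $r_0=(1-\lambda)(r_1'+r_2')/\lambda$, so that $r_0+r_1+r_2\le K(\sigma)$.

Fix $\delta>0$. Split $M_i$ into a part $M_i'$ of $\lfloor n(\lambda r_i-\delta)^+\rfloor$ bits and a part $M_i''$ of $\lfloor n((1-\lambda)r_i'-\delta)^+\rfloor$ bits. The transmitters generate a common uniform key $\kappa=(\kappa_1,\kappa_2)$, where $\kappa_i$ has the length of $M_i''$. Its total length is at most $n(\lambda r_0-\delta)^+$. In the first $\lfloor\lambda n\rfloor$ channel uses, they send $(\kappa,M_1',M_2')$ with a code from (a). In the remaining uses, they send $B_i=M_i''\oplus\kappa_i$, $i=1,2$, with a code from (b) and fresh entanglement. Under uniform messages each code has uniform inputs, so the receiver recovers both messages with probability tending to one.

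For security, fix any message pair. Let $Z'$ be the eavesdropper's output in the first phase. Let $q$ and $\zeta_n\to0$ be the PMF and the maximum divergence in \eqref{eq:maxdiv} for that phase. The pair $B=(B_1,B_2)$ is uniform, and fixing $B$ fixes $\kappa$. Hence
\[
D(P_{BZ'|m_1,m_2}\|\mathrm{unif}\times q)\le\zeta_n .
\]
The output of the second phase is produced from $B$ by a channel that depends neither on the messages nor on $Z'$. By data processing, $P_{Z^n|m_1,m_2}$ is within divergence $\zeta_n$ of one fixed PMF, for all $(m_1,m_2)$. This gives semantic security. Letting $\delta\to0$ proves $\cR\subseteq\cC$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:third}}\label{app:third}
In any code with independent uniform messages, $M_1$ is independent of $X_2^n$ by no-signaling. Fano's inequality gives
\[
nR_1\le I(M_1;Y^n|X_2^n)+o(n)\le I(X_1^n;Y^n|X_2^n)+o(n)\le nC_1+o(n).
\]
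Likewise $R_2\le C_2$. The code is also a stochastic encoder for the single-sender wiretap channel with input $X$, so $R_1+R_2\le C_{\rm s}$ by \cite{CK}. Thus $\cC\subseteq\cO$.

Let $p(v,x)$ attain $C_{\rm s}$. Define $\sigma$ by $V_0=V$, with $Q,V_1,V_2$ constant, and by the states $\sum_x\sqrt{p(x|v)}\ket x\ket x$. Transmitter~$i$ measures $x$ and sends $x_i$. Then $h_1=h_2=0$, $\cP(\sigma)=\{0\}$ and $K(\sigma)=H(V|Z)-H(V|Y)=C_{\rm s}$.

In $\sigma'$, let $V_0$ be a fair coin that selects a user $i$. That user's input distribution and the other user's fixed letter attain $C_i$. Take $V_1=X_1$, $V_2=X_2$ and trivial quantum systems. Then $\cP(\sigma')=[0,C_1/2]\times[0,C_2/2]$.

For $R\in\cO$, the choices $\lambda=1/3$, $r=0$ and $r'=R/2$ show that $R/3$ satisfies \eqref{eq:region}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}
\subsection{Converse}
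Take reliable and secure codes with independent uniform messages. We may assume that the shared state $\psi$ is pure, by adding a purifying system to $E_1$. Consider the state of $M_1X_1^nE_2$ after only Transmitter~1 has measured. In this state $M_1$ is independent of $E_2$. The sequence $X_2^n$ is obtained by measuring $E_2$ with the average of the POVMs $L_2(\cdot|m_2)$ over $m_2$. Fano's inequality and data processing give
\begin{align*}
nR_1-o(n)&\le I(M_1;X_1^nX_2^n)\le I(M_1;X_1^nE_2)=I(M_1;X_1^n|E_2)\\
&\le H(X_1^n|E_2)\le\sum_tH(X_1(t)|E_2).
\end{align*}
The second line uses that $X_1^n$ is classical, and then strong subadditivity. The symmetric bound holds for $R_2$. The bound \eqref{eq:equiv} also holds, since it uses only reliability and secrecy.

Let $L_{i,t}$ be the POVM that produces $X_i(t)$, averaged over the message. Consider the state $n^{-1/2}\sum_t\ket t\ket t\otimes\ket\psi$, with one copy of $t$ for each transmitter, and the POVMs $\sum_t\proj t\otimes L_{i,t}(x_i)$. After either transmitter measures, the other's conditional states are block diagonal in $t$. The first two bounds in \eqref{eq:N} therefore equal $\frac1n\sum_tH(X_1(t)|E_2)$ and $\frac1n\sum_tH(X_2(t)|E_1)$. The third is at least $\frac1n\sum_tH(X(t)|Z(t))$, because conditioning on the time index reduces entropy. Hence $\cC\subseteq\cN$.

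\subsection{Achievability}
Fix a state and POVMs as in \eqref{eq:N}. Take $V_0$ constant and $V_i=X_i$. Then $h_1=H(X_1|E_2)$ and $h_2=H(X_2|E_1)$. Since $Y=X$,
\[
\cP(\sigma)=[0,h_1]\times[0,h_2],\qquad K(\sigma)=\min\{h_1+h_2,\ H(X_1|Z)+h_2,\ H(X_2|Z)+h_1,\ H(X|Z)\}.
\]
If the eavesdropper's channel is invertible, then $H(X_1|Z)=H(X_2|Z)=H(X|Z)$. So $K(\sigma)=\min\{h_1+h_2,H(X|Z)\}$, and every pair satisfying \eqref{eq:N} lies in $\cR$. This proves part 1.

If the channel is symmetric, let $V_0=Q$ be a fair coin that decides whether to exchange the two systems and their POVMs. In the new strategy, both $h_1$ and $h_2$ are replaced by their mean $h$, and $H(X|QZ)$ equals the original value $g=H(X|Z)$. Each $H(X_i|QZ)$ is the mean of the original $H(X_1|Z)$ and $H(X_2|Z)$, and so is at least $g/2$. The new strategy thus has
\[
K\ge\min\{2h,\ h+g/2,\ g\}=\min\{2h,g\}.
\]
Therefore the pair with both rates equal to $\frac12\min\{2h,g\}$ lies in $\cR$. With the converse, this proves part 2. \hfill$\square$

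\section{Proofs of Lemmas~\ref{lem:steer}--\ref{lem:lift}}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:steer}}
Let $p_u=\Tr\omega_u$, so that $\sum_u|p_u-1/N|\le\xi$. If $p_u=0$, choose $\tilde A(\cdot|u)$ arbitrarily. For the other $u$, put $d_u=\|\omega_u/p_u-\rho\|_1$. The triangle inequality gives $\sum_up_ud_u\le2\xi$. The vector
\[
\ket{\varphi_u}=p_u^{-1/2}\sum_x\ket x\otimes\big(\sqrt{A(u,x)}\otimes\mathbb I\big)\ket\psi
\]
purifies the state $\omega_u/p_u$ of $E_2$, and $\ket\psi$ purifies $\rho$. By Uhlmann's theorem and the Fuchs--van de Graaf inequality \cite{Wilde}, there is an isometry $\Lambda_u$, from $E_1$ to the $x$ register and $E_1$, with
\[
|\langle\varphi_u|(\Lambda_u\otimes\mathbb I)\ket\psi|\ge1-d_u/2 .
\]
These two pure states are then within $2\sqrt{d_u}$ in trace norm. Define $\tilde A(x|u)=\Lambda_u^\dagger(\proj x\otimes\mathbb I)\Lambda_u$. Measuring $x$ and discarding $E_1$ gives
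\[
\sum_x\big\|\Gamma(A(u,x))-p_u\Gamma(\tilde A(x|u))\big\|_1\le2p_u\sqrt{d_u}.
\]
By concavity the sum over $u$ is at most $2\sqrt{2\xi}$. Replacing $p_u$ by $1/N$ on the left adds at most $\xi$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hash}}
Fix a source realization $(\mathbf a_1,\mathbf a_2,\mathbf b)$. Given the hash functions and $\mathbf b$, the realized pair of hash values has probability
\[
\Pi=\sum_{\mathbf a_1',\mathbf a_2'}p(\mathbf a_1',\mathbf a_2'|\mathbf b)\,\mathbf 1\{F_1(\mathbf a_1')=F_1(\mathbf a_1),\ F_2(\mathbf a_2')=F_2(\mathbf a_2)\}.
\]
Group the terms by the set $T=\{i:\mathbf a_i'=\mathbf a_i\}$ and average over the functions. This gives
\[
\E_{F_1F_2}\Pi\le\sum_Tp(\mathbf a_T|\mathbf b)\prod_{i\notin T}N_i^{-1}.
\]
The entropy in the lemma is $\E[-\log\Pi]$. By Jensen's inequality it is at least
\[
\E\min_T\Big\{-\log p(A_T^n|B^n)+\sum_{i\notin T}\log N_i\Big\}-2 .
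\]
Divide by $n$, and apply the strong law of large numbers and Fatou's lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:lift}}
We use two known results.
\begin{itemize}
\item \emph{Privacy amplification} \cite{RK}. Let $\omega_{VB}$ be a state with $V$ classical, let $0\le b<H(V|B)$, and let $F$ be a uniformly random function into $[N]$, where $N=\lceil2^{nb}\rceil$. For $n$ independent copies of the state, $\E_F\|\omega_{F(V^n)B^n}-(\mathbb I/N)\otimes\omega_B^{\otimes n}\|_1\to0$.
\item \emph{Continuity} \cite[Lemma~2]{Winter16}. If two PMFs of $(A,B)$ are within total variation distance $\xi$, their values of $H(A|B)$ differ by at most $2\xi\log|\mathcal A|+2$. Here $\mathcal A$ is the alphabet of $A$, and the alphabet of $B$ is arbitrary.
\end{itemize}

\emph{A reference experiment.} Put $b_i=(h_i-\delta)^+$ and $N_i=\lceil2^{nb_i}\rceil$. Run $\sigma$ independently $n$ times, and draw hash functions $F_1,F_2$ as in Lemma~\ref{lem:hash}. Define
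\[
U_0=(V_0^n,F_1,F_2),\qquad Q'=(Q^n,F_1,F_2),\qquad U_i=F_i(V_i^n).
\]
Given the hash functions, $U_i$ is a function of $V_i^n$. Hence
\begin{align}
H(U_1U_2|U_0Y^n)&\le nH(V_1V_2|V_0Y),\label{eq:e1}\\
H(V_0^nU_1U_2|Q'Y^n)&\le nH(V_0V_1V_2|QY).\label{eq:e2}
\end{align}
Apply Lemma~\ref{lem:hash} with $B=(V_0,Y)$ and with the other user's hash rate set to zero. This gives
\begin{equation}\label{eq:e3}
H(U_i|U_0Y^n)\ge n\min\{b_i,H(V_i|V_0Y)\}-o(n).
\end{equation}
The same lemma with $B=(V_0,Z)$ gives
\begin{align}
H(V_0^nU_1U_2|Q'Z^n)&=nH(V_0|QZ)+H(U_1U_2|U_0Z^n)\notag\\
&\ge n\min_T\Big\{H(V_0V_T|QZ)+\sum_{i\notin T}b_i\Big\}-o(n).\label{eq:e4}
\end{align}

\emph{Steering on both sides.} Given $U_0=u_0$, the shared state is pure, and $(U_i,X_i^n)$ is the outcome of a POVM on $E_i^n$. Let $\xi_i(u_0)$ be the number $\xi$ of Lemma~\ref{lem:steer} for this POVM, with the two systems exchanged when $i=2$. If $b_i=0$, then $N_i=1$ and $\xi_i=0$. Otherwise $b_i<h_i$. Privacy amplification against $V_0^n$ and the remote quantum system then gives $\E\xi_i(U_0)\to0$, because the trace norm splits into a sum over the values of $V_0^n$.

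Lemma~\ref{lem:steer} supplies POVMs $\tilde A_i(x_i^n|u_0,u_i)$. For fixed $u_0$, the operators $N_i^{-1}\tilde A_i(x_i^n|u_0,u_i)$ form a POVM with outcome $(u_i,x_i^n)$. Replace the POVM of Transmitter~1 by this one. Measurement does not increase the trace norm, so the joint law of the two transmitters' outcomes changes by at most $\xi_1+2\sqrt{2\xi_1}$ in $\ell_1$ distance. This holds for any POVM of Transmitter~2. We may therefore go on to replace the POVM of Transmitter~2, at a further cost of $\xi_2+2\sqrt{2\xi_2}$.

In the resulting experiment, $U_1$ and $U_2$ are uniform, $U_0,U_1,U_2$ are independent, and the inputs are produced by the POVMs $\tilde A_i(\cdot|u_0,u_i)$. It is thus a prefix distribution for $W^{\otimes n}$. After averaging over $U_0$ and applying the channel, its law of $(U,Y^n,Z^n)$ is within total variation distance $o(1)$ of the reference law. The alphabet of $(V_0^n,U_1,U_2)$ has size $2^{O(n)}$. By continuity, \eqref{eq:e1}--\eqref{eq:e4} remain true for the prefix distribution up to $o(n)$.

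\emph{The four bounds.} For the prefix distribution,
\begin{align*}
I(U_1U_2;Y^n|U_0)&=\log(N_1N_2)-H(U_1U_2|U_0Y^n),\\
I(U_1;Y^n|U_0U_2)&=\log N_1-H(U_1U_2|U_0Y^n)+H(U_2|U_0Y^n),\\
I(U;Y^n|Q')-I(U;Z^n|Q')&=H(V_0^nU_1U_2|Q'Z^n)-H(V_0^nU_1U_2|Q'Y^n).
\end{align*}
Substitute \eqref{eq:e1}--\eqref{eq:e4} and use $b_i\ge h_i-\delta$. Up to $o(n)$, the three lines are at least $n(a_{12}-2\delta)$, $n(\min\{a_1,a_{12}\}-2\delta)$ and $n(K(\sigma)-2\delta)$, respectively. The bound for $I(U_2;Y^n|U_0U_1)$ is symmetric. \hfill$\square$

\end{document}
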